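# Lattice Reduction Meets Oracle-Guided Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji, Xia, Xiong and Hu gave a synthesizer for conditional linear integer arithmetic (CLIA) that provably generalizes. Its running time is exponential in the length of a single linear expression, even for targets with two branches. We show that this cost can be removed when the synthesizer may run the target on integer inputs of its choice.

Suppose the target contains $k$ distinct linear expressions. We construct an Occam solver that runs in expected time $F(k)$ times a fixed polynomial in the number of variables, the bit length and the number of examples. We also construct a counterexample-guided synthesizer that finds an exactly correct program with $2^{\mathrm{poly}(k)}$ times polynomially many oracle calls, in polynomial time for each fixed $k$. Neither result uses fractional inputs or assumes anything about margins, general position or the input distribution. The main tool is an online reduction from any number of variables to a number depending only on $k$. Its queries leave the declared input range, and we show under cryptographic assumptions that this is necessary.

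## 1 Introduction

An oracle-guided synthesizer reconstructs a program from its behavior. It receives examples or counterexamples, and in applications such as deobfuscation it can also execute the target [Jha et al. 2010]. Two resources decide whether it succeeds: the number of examples it needs and the time it spends on them.

Ji et al. [2021] brought the first resource under control for CLIA, the language of nested `if-then-else` programs over linear integer expressions. Their *PolyGen* is an *Occam solver*. Its output is polynomial in the size of the target and sublinear in the number of examples, and therefore generalizes.

They obtained no comparable bound on time. The term solver of *PolyGen* tries a number of random subsets that is exponential in the size of a term, and its unifier enumerates comparisons by size. The authors report a timeout caused by the single condition $2x+2y-z-7\le 0$.

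Long expressions are harmless in a program without branches, where linear algebra finds them. This raises the question of whether the exponential cost can be confined to the *branching* of the target, leaving a polynomial dependence on its variables and coefficients. We show that it can. This paper makes three contributions.

- We reduce synthesis in $d$ integer variables to synthesis in $2^{\mathrm{poly}(k)}$ integer variables, where $k$ counts the linear expressions of the target. The reduction is deterministic and tolerates adversarial counterexamples (Sections 5 and 6).
- We derive a fixed-parameter tractable Occam solver, and an exact counterexample-guided (CEGIS) synthesizer that is polynomial for each fixed $k$ (Theorem 4.1, Section 7).
- We show that queries inside the input range do not suffice for fixed-parameter tractability under cryptographic assumptions, and that the number of oracle calls must be exponential in $k$ (Theorem 4.3).

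## 2 Related Work

**Synthesizing CLIA programs.** Synthesis through unification first finds terms and then finds conditions that choose among them [Alur et al. 2015, 2017]. The closest work is Ji et al. [2021], from which we take the language and the Occam criterion. Their solver sees examples only. Ours also chooses inputs, and Theorem 4.3 explains why.

**Learning functions of halfspaces.** A CLIA program with outputs 0 and 1 is a function of halfspaces. From examples alone, the fastest distribution-free algorithms we know take time $2^{\sqrt d(\log d)^{O(k)}}$ for $k$ halfspaces [Alman et al. 2026] and $2^{O(\sqrt d)}$ for an intersection of two [Lu 2026]. Exact learning takes polynomial time for one halfspace [Maass and Turán 1994] and in fixed dimension [Ben-David et al. 1997].

**Learning with queries.** Baum [1991] and Kwek and Pitt [1998] learn intersections of halfspaces by searching between examples. This needs fractional inputs, whose precision Goldberg and Kwek [2000] study as a resource. On the Boolean cube, Gopalan et al. [2012] learn functions of $k$ halfspaces under product distributions in time $O((dk/\epsilon)^{k+1})$. One can also learn an automaton that stores partial sums [Angluin 1987], at a cost of $(d2^L)^{O(k)}$ for $L$-bit numbers. We know of no earlier distribution-free algorithm with integer queries that is polynomial in $d$ and $L$ for every fixed $k$.

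**Borrowed techniques.** Our hierarchy of exceptions resembles the nested differences of Helmbold et al. [1990]. Measuring progress by a doubling determinant is familiar from barycentric spanners [Awerbuch and Kleinberg 2008]. Our rounding of directions follows Frank and Tardos [1987], and the operation $\circ$ below is the usual composition of sign vectors. Section 7 uses iterative reweighting [Clarkson 1995] and the splitting of learners into weighted copies [Auer and Long 1999].

## 3 Motivating Example and Approach Overview

Consider the target

$$p^*(x,y) := \texttt{if } 0\le 1000x-1618y\le 400 \texttt{ then } 1 \texttt{ else } 0 .$$

It returns 1 on $(0,0)$, $(2,1)$ and $(5,3)$. Local probing is uninformative, since changing one coordinate by one leaves the strip. Searching between these examples is impossible, since the segments joining them contain no further integer points.

**Extrapolating.** Integer combinations whose coefficients sum to one are always legal inputs. The point $3\cdot(5,3)-(2,1)-(0,0)=(13,8)$ is again in the strip, and substituting it for $(5,3)$ triples the area of the triangle. We show that such a step always exists once we hold enough points, where "enough" depends only on $k$. Repeating it produces a very distant point of the strip. Lattice reduction rounds that point to the exact direction $\pm(809,500)$, up to scaling. This direction can then be factored out.

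**Handling exceptions.** A direction found in this way need not preserve the target everywhere. If the positive inputs form a halfspace, the direction may point into its interior, and moving far along it turns every output into 1.

We therefore collect the *exceptions*: the inputs $x$ on which the target differs between $x$ and $x+e$, for a long vector $e$ in that direction. In this example the exceptions form a strip, and any ray inside it is parallel to the boundary we missed. In general we continue with exceptions to the exceptions. Each level uses up a comparison of the target, so there are at most $k$ levels.

**Fitting.** What remains is a list of subproblems, each in a number of variables depending only on $k$. We solve these directly and concatenate the answers into a decision list.

## 4 Oracle-Guided Synthesis for CLIA

### 4.1 Preliminaries: Programs and Oracles

A *form* is an affine function $\ell$ on $\mathbb Z^d$ with integer coefficients, and $\bar\ell$ is its linear part. A CLIA program is a nested `if-then-else` expression. Its leaves are forms, called *terms*. Its conditions are Boolean formulas over sign tests of forms, called *comparisons*. Constants are written in binary.

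The target $p^*$ computes $f:\mathbb Z^d\to\mathbb Z$. It has at most $k$ distinct comparisons and terms in total, where $k\ge2$. Their coefficients have absolute value at most $2^L$. The input space $\mathbb I$ is any subset of $\mathbb B=\{x\in\mathbb Z^d:\|x\|_\infty\le 2^L\}$, and all examples lie in $\mathbb I$. The synthesizer is given $d$, $k$ and $L$. We use two oracles.

- The *evaluator* returns $f(x)$ for any $x\in\mathbb Z^d$.
- The *verifier* accepts a program that equals $f$ on $\mathbb I$, and otherwise returns an arbitrary counterexample in $\mathbb I$.

Call a quantity *moderate* if it is at most $2^{\mathrm{poly}(k)}\mathrm{poly}(d,L)$. All polynomials written as $\mathrm{poly}$ have absolute constant degree.

### 4.2 Main Results

**Theorem 4.1.** *Suppose an evaluator is available.*

1. *Given any $n$ examples, a Las Vegas algorithm returns a consistent CLIA program of size $2^{\mathrm{poly}(k)}\mathrm{poly}(d,L,\log n)$. Its expected running time is $2^{2^{\mathrm{poly}(k)}}\mathrm{poly}(d,L,n)$.*
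2. *Given a verifier, a deterministic algorithm returns a CLIA program equal to $f$ on $\mathbb I$ after $2^{\mathrm{poly}(k)}\mathrm{poly}(d,L)$ calls to the two oracles. For each fixed $k$, its running time is polynomial in $d$ and $L$.*

Count $d$ and $L$ toward the size of the target. Then, for each fixed $k$, part 1 gives an $(\alpha,\beta)$-Occam solver with an absolute $\alpha$ and any $\beta\in(0,1)$.

**Corollary 4.2.** *Under any distribution on $\mathbb I$, part 1 reaches error $\epsilon$ with probability $1-\delta$ from $2^{\mathrm{poly}(k)}\mathrm{poly}(d,L,1/\epsilon,\log(1/\delta))$ examples. Both parts apply, with $k\le2^{c+1}$, to loop-free programs with $c$ linear tests and any number of linear assignments.*

The second statement covers arbitrarily nested `max`, `min` and `abs`, and hence integer ReLU networks of any depth with $c$ units.

The next theorem limits possible improvements. For its first part we assume signatures secure against polynomial-size circuits, and local pseudorandom generators with polynomial stretch. Under the latter assumption, Daniely and Vardi [2021] prove that for every $s(N)\to\infty$, DNF formulas with $N$ variables and $s(N)$ terms are not PAC learnable in polynomial time.

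**Theorem 4.3.**

1. *Under these assumptions, if evaluator queries are confined to $\mathbb I=\{0,1\}^d$, no algorithm PAC learns the target in time $F(k)\,\mathrm{poly}(d,L,1/\epsilon)$ for a computable $F$.*
2. *For $d\ge k-2$, every deterministic exact synthesizer needs at least $2^{k-2}$ oracle calls in the worst case.*

All proofs are in the appendix.

### 4.3 Preliminaries: Directions and Limits

Let $\Phi$ consist of the comparisons of $p^*$, its terms, and the differences of distinct terms. The algorithm does not know $\Phi$. Put

$$\kappa=k^2,\qquad R=(d+1)2^{2L+1},\qquad W=2^{4d^3}R^{d(d+2)},\qquad Q=8RW .$$

Then $|\Phi|\le\kappa$. Each $\ell\in\Phi$ satisfies $\|\bar\ell\|_1<R$, and $|\ell|\le R$ on $\mathbb B$. The *type* of a vector $w\in\mathbb Z^d$ is $\tau(w)=(\operatorname{sign}\bar\ell(w))_{\ell\in\Phi}$.

Given $u\in\mathbb Z^d$, the algorithm of Frank and Tardos [1987] computes in polynomial time a vector $u'\in\mathbb Z^d$ with $\|u'\|_\infty\le W$ such that $\operatorname{sign}(a\cdot u')=\operatorname{sign}(a\cdot u)$ for all integer $a$ with $\|a\|_1<R$. Let $w\circ v$ be its output on $R\|v\|_\infty w+v$. For every $\ell\in\Phi$,

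$$\operatorname{sign}\bar\ell(w\circ v)=\begin{cases}\operatorname{sign}\bar\ell(w)&\text{if }\bar\ell(w)\ne0,\\ \operatorname{sign}\bar\ell(v)&\text{otherwise.}\end{cases}$$

A set $U\subseteq\mathbb Z^d$ is *described by* a finite set of forms $\Psi$ if membership in $U$ depends only on the signs of those forms. Its *limit* along $w$ is

$$U^w=\{x: x+Mw\in U\text{ for all large integers }M\}.$$

**Lemma 4.4.** *Let $U$ be described by $\Psi$, where each linear part in $\Psi$ is zero or is that of a form in $\Phi$. Then $U^w$ is described by $\Psi$ and depends on $w$ only through $\tau(w)$. Moreover $(U^w)^v=U^{w\circ v}$.*

## 5 Ray Finder

### 5.1 Overview

Fix $q=2k^3$ and $m=2\cdot3^q(q+2)^{3q}$. A *move* is a vector $\lambda\in\mathbb Z^m$ with

$$\textstyle\sum_i\lambda_i=1,\qquad \|\lambda\|_1\le2q+3,\qquad \max_i\lambda_i\ge2 .$$

There are at most $(2m+1)^{2q+3}=2^{\mathrm{poly}(k)}$ moves. One of them always works, regardless of the dimension and of the size of the numbers.

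**Lemma 5.1.** *Let $U$ be described by at most $q$ forms, and let $x_1,\dots,x_m\in U$. Then $\sum_i\lambda_ix_i\in U$ for some move $\lambda$.*

### 5.2 Algorithm

We use simultaneous approximation [Lenstra et al. 1982]. Given $\alpha\in\mathbb Q^m$ and rational $\eta\in(0,1)$, it finds in polynomial time $u\in\mathbb Z^m$ and an integer $\rho$ with $1\le\rho\le2^{m(m+1)/4}\eta^{-m}$ and $\|\rho\alpha-u\|_\infty\le\eta$.

**Algorithm 1: `Ray`.**

*Input:* a membership test for a set $U$ described by at most $q$ unknown forms $\psi$, affinely independent points $x_1,\dots,x_m\in U$, and a positive integer $H$ bounding all $|\psi(x_i)|$. Write $x(y)=\sum_i y_ix_i$.

1. Set $D=2^{m^2+1}(2mH)^m$, and let $Y$ be the $m\times m$ identity matrix.
2. While every entry of $Y$ has absolute value at most $D$, find a move $\lambda$ with $x(Y\lambda)\in U$. Choose $i$ with $\lambda_i\ge2$ and replace column $i$ by $Y\lambda$.
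3. Take a column $y$ with $\|y\|_\infty>D$. Approximate $\alpha=y/\|y\|_\infty$ with $\eta=1/(2mH)$, obtaining $u$.
4. Return $z=x(y)$ and $v=x(u)$.

### 5.3 Properties of `Ray`

**Lemma 5.2.** *`Ray` returns a nonzero integer vector $v$ in the span of the differences $x_i-x_1$, with $z+jv\in U$ for all integers $j\ge0$. Its running time, counting each membership test as one step, is $2^{\mathrm{poly}(k)}$ times a polynomial in its input length.*

The ray may lie in a different part of $U$ from all the starting points. The next section is designed to tolerate this.

## 6 Dimension Reducer

### 6.1 Patterns

A *pattern* of depth $h\ge0$ is a sequence $\gamma=(w_1,\dots,w_h)$ of integer vectors with $\|w_i\|_\infty\le W$. Its offsets are $e_j=\sum_{i=j+1}^hQ^iw_i$ for $0\le j\le h$, so $e_h=0$. Define

$$U_\gamma=\left\{x\in\mathbb Z^d:\ \begin{array}{ll}|f(x+e_j)|\le R&\text{for }0\le j\le h,\\ f(x+e_j)\ne f(x+e_{j-1})&\text{for }1\le j\le h\end{array}\right\}.$$

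These are the exceptions of level $h$. The set of the empty pattern contains $\mathbb B$.

**Lemma 6.1.**

1. *If $U_\gamma$ meets $\mathbb B$, then $h<k$.*
2. *For each $h<k$, patterns of depth $h$ give at most $(2k)^\kappa$ different sets $U_\gamma\cap\mathbb B$.*
3. *For $h<k$, the set $U_\gamma$ is described by a set $\Psi_\gamma$ of at most $q$ forms. They satisfy the hypothesis of Lemma 4.4 and have absolute value below $Q^{h+1}$ on $\mathbb B$.*

By part 3, $z\in U_\gamma^w$ holds exactly when $z+(Q^k+R\|z\|_\infty)w\in U_\gamma$. So membership in a limit can be tested with at most $k$ evaluator calls.

### 6.2 Charts

A *chart* of a pattern $\gamma$ of depth $h<k$ is a triple $(w,\Lambda,X)$, where:

- $w\in\mathbb Z^d$ and $\|w\|_\infty\le W$;
- $\Lambda\subseteq\mathbb Q^d$ is a subspace, and $\bar\ell$ vanishes on $\Lambda$ for every $\ell\in\Phi$ with $\bar\ell(w)=0$;
- the *pool* $X\subseteq\mathbb I$ is affinely independent modulo $\Lambda$.

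The *domain* of the chart is $E=\operatorname{aff}(X)+\Lambda$, which is empty if $X$ is empty. Its *value* at $x\in\mathbb B$ is

$$\varphi(x)=\begin{cases}f(x+Q^{h+1}w)&\text{if }x+Q^{h+1}w\in U_\gamma,\\ \bot&\text{otherwise.}\end{cases}$$

A *selector* on $\mathbb Z^r$ consists of $\kappa$ homogeneous linear forms and a table. For each sign vector of these forms, the table prescribes either the output $\bot$ or a homogeneous integer linear form to evaluate.

**Lemma 6.2.** *For every chart, the following hold.*

1. *For $x\in\mathbb B$, we have $\varphi(x)\ne\bot$ if and only if $x\in U_\gamma^w$.*
2. *If $x\in\mathbb B$ and $\varphi(x)\notin\{\bot,f(x)\}$, then $x\in U_{(\gamma,w)}$, where $(\gamma,w)$ is $\gamma$ extended by $w$.*
3. *From $\Lambda$ and $X$ one can compute in polynomial time forms $\pi=(\pi_1,\dots,\pi_r)$, with $r\le|X|$, such that some selector $S$ satisfies $\varphi(x)=S(\pi(x))$ on $E\cap\mathbb B$.*

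### 6.3 Algorithm

An *atlas* stores patterns, each with a list of charts. It is initially empty. A chart *claims* $x$ if $x\in E$ and $\varphi(x)\ne\bot$. Order the charts by decreasing pattern depth, breaking ties by age. Let $\mathcal A(x)$ be the value of the first chart that claims $x$, or $\bot$ if there is none.

Computing $\mathcal A$ calls the evaluator, so an atlas is not yet a program. Section 7 removes these calls.

**Algorithm 2: `Update`.**

*Input:* a point $x\in\mathbb I$ with $\mathcal A(x)\ne f(x)$.

1. If no chart claims $x$, let $\gamma_0$ be the empty pattern. Otherwise, take the first chart that claims $x$, and let $\gamma_0$ be its pattern extended by its vector.
2. Look for a stored pattern $\gamma$ of the same depth as $\gamma_0$ with $x\in U_\gamma$. If there is none, store $\gamma=\gamma_0$ with the single chart $(0,\{0\},\emptyset)$.
3. Among the charts $(w,\Lambda,X)$ of $\gamma$ with $x\in U_\gamma^w$, choose one with the largest $\dim\Lambda$. Add $x$ to its pool $X$.
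4. If now $|X|=m$, run `Ray` on $X$, with $H=Q^k$, for the set
$$U^*=U_\gamma^w\setminus\bigcup U_\gamma^{w'},$$
where the union is over the charts $(w',\Lambda',X')$ of $\gamma$ with $\dim\Lambda'>\dim\Lambda$. Add the chart $(w\circ v,\ \Lambda+\mathbb Qv,\ \emptyset)$ to $\gamma$, and empty all pools of $\gamma$.

The sets removed in step 4 force the new vector to have a type not yet seen at its dimension. Thus every ray makes progress, wherever it lies.

### 6.4 Properties of `Update`

**Theorem 6.3.** *For every sequence of valid inputs, `Update` is well defined and is called a moderate number of times. Its total running time and the size of the atlas are moderate. Between calls, every pool has fewer than $m$ points.*

## 7 Chart Solver

By Lemma 6.2, it remains to learn selectors on $\mathbb Z^r$ with $r<m$, from inputs of moderate bit length. The hypotheses will be *votes*. A vote is a weighted list of predictors, each given by at most $2\kappa$ comparisons and a table of integer linear forms and $\bot$ entries. It outputs the value that receives more than half of the weight, or $\bot$ if there is no such value.

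**Lemma 7.1.** *Given $n$ examples of a selector, a Las Vegas algorithm finds a consistent vote of $O(\log(2n))$ predictors of moderate size. Its expected time is $2^{2^{\mathrm{poly}(k)}}\mathrm{poly}(d,L,n)$.*

**Lemma 7.2.** *Selectors have a deterministic online learner whose hypotheses are votes and whose number of mistakes is moderate. For fixed $k$, it runs in time polynomial in $d$ and $L$.*

**Assembling a program.** Suppose each chart has a vote. Go through the charts in order. For each linear form $t$ in the tables of a chart's vote, emit the branch

> `if` $x\in E$ `and` more than half of the weight outputs the value $t(\pi(x))$ `then` $t(\pi(x))$ `else` …

and finish with the term 0. Membership in $E$ is a conjunction of equalities. A weighted threshold of Boolean values has a formula constructible in polynomial time, since iterated addition is in uniform $\mathsf{NC}^1$. The result is therefore a CLIA decision list of size polynomial in the atlas and the votes. It has the following property.

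> (∗) If every chart with $x\in E$ has a vote equal to $\varphi(x)$ at $\pi(x)$, and $\mathcal A(x)\neq\bot$, then the program returns $\mathcal A(x)$.

**Synthesis from examples.** Call `Update` on examples with $\mathcal A(x)\ne f(x)$ until none remain. For each chart, apply Lemma 7.1 to the pairs $(\pi(x),\varphi(x))$ for the examples in its domain. Assemble the program.

**Synthesis from a verifier.** Run the learner of Lemma 7.2 for each chart, and submit the assembled program. On a counterexample $x$, evaluate $\varphi(x)$ for all charts with $x\in E$. If one of their votes is wrong, pass that example to its learner. Otherwise call `Update` on $x$ and restart all learners.

## 8 Conclusion

With integer queries, the superpolynomial cost of CLIA synthesis can be confined to the number of linear expressions in the target. Variables and coefficient lengths contribute only polynomially.

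The algorithms are theoretical and have not been implemented. They require an evaluator with unbounded-precision arithmetic. Two quantitative questions remain open. The first is whether the doubly exponential factor, which in Theorem 4.1(1) comes only from Lemma 7.1, can be made singly exponential. The second is whether the running time of the exact synthesizer, like its number of oracle calls, can have an exponent independent of $k$.

## A Appendix: Proofs

### Proof of Lemma 4.4

For large $M$, the sign of $\psi(x+Mw)$ is that of $\bar\psi(w)$ if this is nonzero, and that of $\psi(x)$ otherwise. This gives the first two claims. Membership in both $(U^w)^v$ and $U^{w\circ v}$ is decided by the same sign vector, which records for each $\psi$ the first nonzero sign among $\bar\psi(w),\bar\psi(v),\psi(x)$, or zero if there is none. ∎

### Proof of Lemma 5.1

At least $2(q+2)^{3q}$ of the points share a sign vector. Let $I$ be their index set. Forms that vanish on these points vanish on all their affine combinations, so we discard them. We negate the others where necessary, so that all are positive on these points.

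Relative to the current $I$, call a form $\psi$ *flat* if

$$\max_{i\in I}\psi(x_i)<\tfrac{q+2}{q+1}\min_{i\in I}\psi(x_i).$$

Call $i\in I$ *high* for $\psi$ if $\psi(x_i)>\max_{j\in I}\psi(x_j)/(q+1)$.

Suppose every index is high for some non-flat form. Then one non-flat $\psi$ has at least $|I|/q$ high indices. Since $(\frac{q+2}{q+1})^{(q+2)^2}>q+1$, their values are covered by $(q+2)^2$ intervals of the shape $(c,\frac{q+2}{q+1}c]$. Replace $I$ by the high indices in the most populated interval. This makes $\psi$ flat, keeps flat forms flat, and shrinks $I$ by a factor of at most $(q+2)^3$.

After at most $q$ replacements, we have $|I|\ge2$ and some $b\in I$ is high for no non-flat form. Choose $a\in I\setminus\{b\}$. Let $P\subseteq I$ consist of one maximizing index for each non-flat form. Then $|P|\le q$ and $b\notin P$. The coefficients of

$$z=\sum_{i\in P}x_i+2x_a-(|P|+1)x_b$$

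form a move. For a flat $\psi$,

$$\psi(z)\ge(|P|+2)\min_I\psi-(|P|+1)\max_I\psi>0 .$$

For a non-flat $\psi$, the sum over $P$ is at least $\max_I\psi\ge(q+1)\psi(x_b)$, so $\psi(z)\ge2\psi(x_a)>0$. Thus $z$ has the same sign vector as $x_a$, and $z\in U$. ∎

### Proof of Lemma 5.2

Throughout step 2, every column $y$ of $Y$ has coordinate sum 1 and satisfies $x(y)\in U$. Lemma 5.1, applied to these $m$ points, supplies a move. Each replacement multiplies $\det Y$ by $\lambda_i\ge2$. While the loop continues, $|\det Y|\le(mD)^m$. Hence there are at most $m\log_2(mD)+1$ iterations, and no entry exceeds $(2q+3)D$ in absolute value. This proves the time bound.

Let $N=\|y\|_\infty>D$ in step 3. The approximation has $1\le\rho\le D/2$. For every integer vector $a$ with $\|a\|_\infty\le H$,

$$\left|\tfrac{\rho}{N}\,a\cdot y-a\cdot u\right|\le mH\eta=\tfrac12. \tag{1}$$

Taking $a=(1,\dots,1)$ gives $|\sum_i u_i|<1$, so $\sum_iu_i=0$. Some coordinate of $\rho\alpha$ has absolute value $\rho\ge1$, so $u\ne0$. By affine independence, $v$ is a nonzero vector in the span of the $x_i-x_1$.

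For a describing form $\psi$, take $a=(\psi(x_i))_i$. Then $a\cdot y=\psi(z)$ and $a\cdot u=\bar\psi(v)$. By (1), the integer $\bar\psi(v)$ is either zero or has the sign of $\psi(z)$. So no sign changes along $z+jv$ for $j\ge0$, and the ray stays in $U$. ∎

### Proof of Lemma 6.1

For $\ell\in\Phi$, let $i(\ell)$ be the largest $i$ with $\bar\ell(w_i)\ne0$, or 0 if there is none. For a pattern of any depth and $x\in\mathbb B$, we claim:

- **(a)** If $j\ge i(\ell)$, then $\ell(x+e_j)=\ell(x)$, which has absolute value at most $R$.
- **(b)** If $j<i(\ell)$, then $\ell(x+e_j)$ has the sign of $\bar\ell(w_{i(\ell)})$ and absolute value greater than $R$.

Claim (a) is immediate. For (b), put $i=i(\ell)$. The summand $Q^i\bar\ell(w_i)$ has absolute value at least $Q^i$. The remaining summands total at most

$$R+RW\sum_{1\le i'<i}Q^{i'}\le2RWQ^{i-1}=Q^i/4$$

in absolute value. The same estimate gives $|\ell(x+e_j)|\le Q^{h+1}/4$ for all $j$.

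Let $t_j$ be the term that $p^*$ executes at $x+e_j$. By (a) and (b),

$$x\in U_\gamma\iff i(t_j)\le j\text{ for all }j,\ \text{ and }\ t_j(x)\ne t_{j-1}(x)\text{ for all }j\ge1. \tag{2}$$

*Part 1.* If $x\in U_\gamma$, then $t_j\ne t_{j-1}$ for each $j\ge1$. Some comparison $\ell$ therefore changes sign between $x+e_j$ and $x+e_{j-1}$. By (a) and (b), this forces $i(\ell)=j$. So $h$ is at most the number of comparisons, which is less than $k$.

*Part 2.* Record for each $\ell\in\Phi$ the index $i(\ell)$ and, if it is positive, the sign of $\bar\ell(w_{i(\ell)})$. There are at most $(2h+1)^\kappa$ such records. The record and $x$ determine every $t_j$, and hence membership by (2).

*Part 3.* Take the forms

$$\ell(x+e_j),\qquad t(x+e_j)\pm R,\qquad t(x+e_j)-t'(x+e_{j-1}),$$

where $\ell$ ranges over the comparisons and $t,t'$ over the terms. They describe $U_\gamma$ on all of $\mathbb Z^d$, and there are at most $k(2k+k^2)\le q$ of them. Their linear parts are as required. On $\mathbb B$, their absolute values are at most $Q^{h+1}/2$. ∎

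### Proof of Lemma 6.2

*Part 1.* By Lemma 6.1(3), the signs of $\Psi_\gamma$ at $x+Mw$ are the same for all $M\ge Q^{h+1}$.

*Part 2.* The offsets of $(\gamma,w)$ are $e'_j=e_j+Q^{h+1}w$ for $j\le h$, and $e'_{h+1}=0$. Since $\varphi(x)\ne\bot$, all conditions with $j\le h$ hold. The two remaining conditions are $|f(x)|\le R$ and $f(x)\ne\varphi(x)$, and both hold.

*Part 3.* Let $\Phi_w=\{\ell\in\Phi:\bar\ell(w)=0\}$. Apply (a) and (b) to the pattern $(\gamma,w)$, at the points $x+e'_j$ with $j\le h$. Forms outside $\Phi_w$ have signs independent of $x$ there. So the signs of $\Phi_w$ at $x$ determine the executed terms $t_0,\dots,t_h$.

If some $i(t_j)>j$, then $\varphi(x)=\bot$. Otherwise every $t_j$ lies in $\Phi_w$ and $f(x+e'_j)=t_j(x)$. Each difference $t_j-t_{j-1}$ is then zero or in $\Phi_w$. The signs of these differences decide whether $\varphi(x)$ is $\bot$ or $t_h(x)$. In all cases, the signs of $\Phi_w$ at $x$ select either $\bot$ or a form of $\Phi_w$ whose value is $\varphi(x)$.

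Call a form *admissible* if its linear part vanishes on $\Lambda$. All forms in $\Phi_w$ are admissible. Evaluation on $X$ maps the lattice of admissible forms onto a sublattice of $\mathbb Z^{|X|}$. Using Hermite normal forms [Kannan and Bachem 1979], compute admissible $\pi_1,\dots,\pi_r$ that map to a basis of this sublattice. Every admissible form agrees with an integer combination of the $\pi_i$ on $X$, and hence on $E$. Substituting these combinations for the forms of $\Phi_w$ gives the selector. ∎

### Proof of Theorem 6.3

*The steps are well defined.* After step 1 we have $x\in U_{\gamma_0}$, either because $\gamma_0$ is empty or by Lemma 6.2(2). Its depth is below $k$ by Lemma 6.1(1). By the ordering of the atlas, no chart of that depth claims $x$.

In step 3, the chart with $w=0$ qualifies, so a choice exists. The chosen chart has $\varphi(x)\ne\bot$ by Lemma 6.2(1), but does not claim $x$. Hence $x\notin E$, and its pool remains affinely independent modulo $\Lambda$.

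In step 4, no chart has been added to $\gamma$ since any point of $X$ was inserted. The choice in step 3 therefore gives $X\subseteq U^*$. By Lemma 4.4, the set $U^*$ is described by $\Psi_\gamma$, however many sets were removed. So Lemma 5.2 applies. Affine independence modulo $\Lambda$ gives $v\notin\Lambda$. For $\ell\in\Phi$, if $\bar\ell$ vanishes on $w\circ v$, then it vanishes on $w$ and $v$, and hence on $\Lambda+\mathbb Qv$. Thus the new triple is a chart, of dimension $\dim\Lambda+1$.

*Counting patterns.* A pattern is stored only if its set contains a point of $\mathbb B$ missed by all stored patterns of its depth. By Lemma 6.1(2), at most $k(2k)^\kappa$ patterns are stored.

*Counting charts.* The ray $z+jv$ lies in $U^*$. By Lemma 4.4, for every existing chart $(w',\Lambda',X')$ of $\gamma$ with $\dim\Lambda'=\dim\Lambda+1$,

$$z\in U_\gamma^{w\circ v}\qquad\text{and}\qquad z\notin U_\gamma^{w'\circ v}.$$

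Suppose $\tau(w')=\tau(w\circ v)$. Then, for $\ell\in\Phi$, $\bar\ell(w')=0$ implies $\bar\ell(v)=0$. So $\tau(w'\circ v)=\tau(w')=\tau(w\circ v)$, and the two displayed limits are equal. This is a contradiction. Hence charts with the same pattern and dimension have distinct types, and each pattern has at most $C=3^\kappa(d+1)$ charts.

*Counting calls.* Every call inserts one pool point. While the chart list of a pattern is unchanged, that pattern receives at most $Cm$ insertions. The total number of calls is therefore at most

$$k(2k)^\kappa C^2m=2^{\mathrm{poly}(k)}d^2 .$$

*Bit lengths.* Pool points lie in $\mathbb B$, and all pattern and chart vectors have norm at most $W$. Every call to `Ray` thus has moderate input length, independently of earlier calls. Each $\Lambda$ is spanned by at most $d$ outputs of `Ray`. All other operations are evaluator calls, linear algebra, and the Frank–Tardos algorithm on data of moderate size. ∎

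### Proof of Lemma 7.1

A homogeneous linear form in $r$ variables induces at most $(2N+1)^r$ sign vectors on $N$ given points. Whether a selector errs on an input-output pair is determined by its $\bot$ entries and by the signs of $\kappa+3^\kappa$ linear forms in $r+1$ variables. The error sets of selectors therefore have VC dimension $2^{\mathrm{poly}(k)}$.

By the $\epsilon$-net theorem [Haussler and Welzl 1987], there is $n_0=2^{\mathrm{poly}(k)}$ with the following property. Under any weighting of the examples, with probability at least $1/2$, every selector consistent with $n_0$ random draws has weighted error at most $1/8$.

To find a selector consistent with the draws, try all $3^{\kappa n_0}$ assignments of sign vectors to them. For each assignment, solve $\kappa$ linear programs for the sign forms, and one integer linear system for each non-$\bot$ table entry. The true assignment succeeds. Any solution found has moderate size.

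Start with unit weights and perform $T=\lceil4\log_2(2n)\rceil$ rounds. In each round, draw and fit until the weighted error is at most $1/8$, and then double the weights of the examples on which the selector errs. The final total weight is at most $n(9/8)^T<2^{T/2}$. Each example is therefore answered wrongly in fewer than $T/2$ rounds, and the equally weighted vote is consistent. ∎

### Proof of Lemma 7.2

Maass and Turán [1994] give a deterministic online learner for halfspaces on $\{-N,\dots,N\}^r$. Its hypotheses are halfspaces, and its time and number of mistakes are $\mathrm{poly}(r,\log N)$. Let $\mu_0$ be this mistake bound, which is moderate here.

First consider an *informed* learner, which is told the correct output and the true sign vector after each mistake. It runs $2\kappa$ halfspace learners, for the tests $a_i\cdot y\ge0$ and $a_i\cdot y\le0$, where the $a_i$ are the sign forms of the selector. From their answers it guesses a sign vector, resolving contradictory answers arbitrarily. It predicts from the corresponding table entry, which is initially $\bot$.

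After a mistake, if a halfspace learner was wrong, that learner receives the example. Otherwise, the example joins a list kept for its sign vector, and the table entry is refitted by solving an integer linear system. After the first example in a list, each addition is linearly independent of the earlier ones. So the informed learner makes at most

$$\mu=2\kappa\mu_0+3^\kappa(r+1)$$

mistakes.

The actual learner takes a vote among weighted copies of the informed learner, starting with one copy of weight 1. When the vote errs, each wrong copy is replaced by $3^\kappa$ children, one for each sign vector it might be told. Each child receives a fraction $1/(2\cdot3^\kappa)$ of its parent's weight. We discard a child if the sign vectors it has been told are not realizable by $\kappa$ linear forms, or if its refit is infeasible.

At each mistake, wrong copies hold at least half of the weight, so the total drops to at most $3/4$ of its value. The copy that is always told the truth survives, with weight at least $(2\cdot3^\kappa)^{-\mu}$. The number of mistakes is therefore $M=O(\kappa\mu)$.

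Any two surviving copies were told different sign vectors for some common point. The information given to each copy extends to a realizable labeling of all the mistake points by sign vectors. Hence at most $(2M+1)^{r\kappa}$ copies survive at any time, which is polynomial for fixed $k$. ∎

### Proof of Theorem 4.1

*Part 1.* By Theorem 6.3, the update loop stops after a moderate number of passes, with $\mathcal A=f$ on all examples. By Lemma 6.2(3), the pairs given to each chart solver come from a selector. Lemma 7.1 and property (∗) give consistency, together with the stated size and time.

*Part 2.* Suppose all relevant votes are correct at a counterexample $x$. If $\mathcal A(x)=f(x)$ held, the program would be correct at $x$ by (∗). So $\mathcal A(x)\ne f(x)$, and the call to `Update` is valid.

By Theorem 6.3, there are moderately many updates and charts. Between updates each learner has a fixed target, and makes moderately many mistakes by Lemma 7.2. The verifier therefore accepts after moderately many rounds, each using moderately many evaluator calls. For fixed $k$, each round takes polynomial time. ∎

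### Proof of Corollary 4.2

Let $s$ be the size bound of Theorem 4.1(1), in bits. As in Blumer et al. [1987], the probability that some program of size at most $s$ and error above $\epsilon$ fits $n$ independent examples is at most $2^{s+1}e^{-\epsilon n}$. Since $s$ is polylogarithmic in $n$, the stated sample size suffices.

A loop-free program with $c$ tests unfolds into a tree with fewer than $2^c$ comparisons and at most $2^c$ terms. Its assignments are linear, so the bit lengths of the resulting coefficients are polynomial in the length of the program. ∎

### Proof of Theorem 4.3

*Part 1.* We use the signature argument of Angluin and Kharitonov [1995], and observe that on Boolean inputs it costs only one comparison.

Let $g$ be an unknown DNF with $s$ terms. Generate keys for a signature scheme with deterministic signing, and write its verification procedure as a NAND circuit. For bits $a,b,c$, the relation $c=\mathrm{NAND}(a,b)$ holds exactly when $a+b+2c-e=2$ for some bit $e$. Take one such equation per gate, and one stating that the circuit accepts. All residuals have absolute value at most 3. Adding the equations with distinct powers of 8 as weights gives a single linear equation that is equivalent to all of them on Boolean inputs.

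Define $f(x,\sigma,z)$ to be $g(x)$ if the message $x$, signature $\sigma$ and auxiliary bits $z$ satisfy this equation, and 0 otherwise. Each DNF term is one comparison, so $f$ has a CLIA program with $k\le s+3$ and polynomial $d$ and $L$.

Convert examples of $g$ into examples of $f$ by signing them. Answer a Boolean query with 0 if it violates the equation. If it satisfies the equation and its message has been seen, answer with the known label. Any other query contains a forgery, so the simulation fails with negligible probability. A hypothesis for $f$ gives one for $g$ by signing the input and computing $z$.

Choose $s\to\infty$ slowly enough that $F(s+3)$ is at most linear in the number of variables. The assumed algorithm then learns these DNFs in polynomial time from examples alone, contradicting Daniely and Vardi [2021].

*Part 2.* The tests $x_i>0$ for $i\le k-2$, with the terms 0 and 1, express every truth table on $k-2$ bits. An adversary fixes at most one new entry per evaluator call. While an entry remains free, it rejects any candidate by fixing that entry to disagree with it. No candidate is accepted until all $2^{k-2}$ entries are fixed. ∎
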